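\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}
\title{On the iterative solution of vector-valued functional equations:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Dimitriou and Adan for a transform vector that satisfies a linear functional equation with several commuting contractions. We keep their finite-mean assumption and their norm condition at the common fixed point, and we replace analyticity by weaker local conditions. A single estimate controls both the series and the remainder, and the limit in the formula then exists without further argument. The same estimate gives their transient formula, and it covers noncommuting contractions that share a fixed point.
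\end{abstract}

\section{Introduction}
This note is concerned with the functional equation
\begin{equation}
\tilde{Z}(s)=H(s)\sum_{k=1}^{N}\tilde{P}^{(k)}\tilde{Z}(\alpha_{k}(s))+\tilde{V}(s),\qquad Re(s)\geq 0.\label{fe}
\end{equation}
The $N\times N$ matrix $H(s)$ and the vector $\tilde{V}(s)$ are given, $\tilde{P}^{(k)}:=e_{k}e_{k}^{T}$ with $e_{k}$ the $k$th unit vector, and $\alpha_{1},\ldots,\alpha_{N}$ are commuting contractions with constant $\kappa<1$ and common fixed point $a$. The unknown $\tilde{Z}(s)$ has components
\begin{equation}
z_{k}(s)=\mathbb{E}(e^{-sW}1_{\{Y=k\}}),\qquad k=1,\ldots,N,\label{lst}
\end{equation}
where $W\geq 0$ and $Y\in\{1,\ldots,N\}$ are random variables. One may think of $Y$ as the state of a Markovian environment, and of $W$ as a stationary workload that shrinks at each arrival by a factor depending on that state.

The main theorem of Dimitriou and Adan \cite[Theorem 1]{da} expresses $\tilde{Z}(s)$ as an absolutely convergent series plus a limit. It assumes that $\mathbb{E}(W)<\infty$, that $H$ and $\tilde{V}$ are analytic with $\tilde{V}(a)=\tilde{0}$, and that $\|H(a)\|_{1}\kappa<1$. Our purpose is to prove this theorem more simply.

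\subsection{Related work}
In \cite{bmr}, the authors solved a scalar equation with one contraction by iteration, in order to analyze a reflected autoregressive process. In \cite{abr}, the method was developed for scalar equations with several commuting contractions. Vector-valued equations with one contraction appear in \cite{d24,d25}. The closest work is \cite{da}, which contains the only earlier argument for the theorem that we know of. We take from it the iteration \eqref{iter} and the splitting of the remainder at $\tilde{Z}(a)$, which extend the approach of \cite{abr}. Reading the recursion \eqref{rec} column by column is also an idea from \cite{da}.

The other ingredients have precedents as well. In \cite[Lemma 1]{ahk}, a related array of matrices, generated by shifts instead of contractions, is bounded entrywise, and the resulting convergence is used for both the series and the remainder. Taking a separate norm of each component is standard for systems of fixed-point equations; see \cite{precup}. For the solution of linear functional equations by iteration we refer to \cite{kcg}, and for Lipschitz solutions to \cite{bm}. In \cite{vm}, a constant term is subtracted to make a sum of composition operators contractive.

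\subsection{Our contribution}
The proof in \cite{da} has five steps. It bounds each coefficient matrix of the iteration individually, and then treats the remainder, the series and the limit by separate estimates. We shorten it in two ways.

First, we bound the \emph{sum} of the column norms over all matrices produced at the $n$th iteration. This quantity satisfies a one-line recursive inequality, and it controls the series and the remainder together. The number of terms never enters. This also avoids an incorrect, though repairable, step in \cite{da}; see Remark \ref{gap}.

Second, we do not estimate the limit term at all. It converges because every other term of the iterated equation does. The Cauchy-sequence argument of \cite[Step 5]{da} thus disappears, along with its use of the relation $H(a)\tilde{Z}(a)=\tilde{Z}(a)$ and of the Lipschitz continuity of $H$.

\subsection{Organization of the paper}
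Section \ref{theory} contains the theorem and its complete proof. Subsections \ref{trans} and \ref{ext} record two consequences of the argument, for the transient equation and for noncommuting contractions with a common fixed point. Section \ref{appl} gives a queueing example, and Section \ref{conc} concludes.

\section{The recursion: a short proof}\label{theory}
Let $\mathbb{C}_{+}:=\{s\in\mathbb{C}:Re(s)\geq 0\}$, and let $\alpha_{1},\ldots,\alpha_{N}:\mathbb{C}_{+}\to\mathbb{C}_{+}$ be commuting mappings such that $|\alpha_{k}(s)-\alpha_{k}(u)|\leq\kappa|s-u|$, with $\kappa\in(0,1)$. By Banach's theorem, $\alpha_{1}$ has a unique fixed point $a$. Since $\alpha_{1}$ also fixes $\alpha_{k}(a)$, we have $\alpha_{k}(a)=a$ for all $k$. We write $\|x\|_{1}:=\sum_{l}|x_{l}|$ for a vector and $\|M\|_{1}:=\max_{k}\|Me_{k}\|_{1}$ for a matrix.

Fix $s\in\mathbb{C}_{+}$; the constants in our estimates may depend on it. For $\bi=(i_{1},\ldots,i_{N})\in\mathbb{N}_{0}^{N}$, put $|\bi|:=i_{1}+\ldots+i_{N}$ and $s_{\bi}:=\alpha_{1}^{i_{1}}\circ\cdots\circ\alpha_{N}^{i_{N}}(s)$, where powers denote iterates. Then
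\begin{equation}
\alpha_{k}(s_{\bi})=s_{\bi+e_{k}},\qquad |s_{\bi}-a|\leq\kappa^{|\bi|}|s-a|.\label{orbit}
\end{equation}
As in \cite{da}, define the matrices $F_{\bi}=F_{\bi}(s)$ by
\begin{equation}
F_{\mathbf{0}}:=I,\qquad F_{\bj}:=\sum_{k:\,j_{k}\geq 1}F_{\bj-e_{k}}H(s_{\bj-e_{k}})\tilde{P}^{(k)},\quad \bj\neq\mathbf{0}.\label{rec}
\end{equation}
Evaluate \eqref{fe} at $s_{\bi}$, multiply by $F_{\bi}$ on the left, and sum over $|\bi|=m$. Collecting the terms with the same value of $\bj=\bi+e_{k}$ gives
\[
\sum_{|\bi|=m}F_{\bi}\tilde{Z}(s_{\bi})=\sum_{|\bi|=m}F_{\bi}\tilde{V}(s_{\bi})+\sum_{|\bj|=m+1}F_{\bj}\tilde{Z}(s_{\bj}).
\]
Adding these identities for $m=0,\ldots,n$, we get
\begin{equation}
\tilde{Z}(s)=\sum_{|\bi|\leq n}F_{\bi}\tilde{V}(s_{\bi})+\sum_{|\bi|=n+1}F_{\bi}\tilde{Z}(s_{\bi}).\label{iter}
\end{equation}

The following statement contains \cite[Theorem 1]{da}, since an analytic $H$ is continuous, and a function $\tilde{V}$ that is analytic near $a$ and vanishes at $a$ satisfies $\tilde{V}(u)=O(|u-a|)$.

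\begin{theorem}\label{main}
Let the vector $\tilde{Z}$ in \eqref{lst} satisfy \eqref{fe}, with $\mathbb{E}(W)<\infty$. Suppose that $H$ is continuous at $a$, that $\tilde{V}(u)=O(|u-a|)$ near $a$, and that $\|H(a)\|_{1}\kappa<1$. Then, for every $s\in\mathbb{C}_{+}$,
\begin{equation}
\tilde{Z}(s)=\sum_{n=0}^{\infty}\sum_{|\bi|=n}F_{\bi}\tilde{V}(s_{\bi})+\lim_{n\to\infty}\sum_{|\bi|=n+1}F_{\bi}\tilde{Z}(a).\label{sol}
\end{equation}
The limit exists, and $\sum_{\bi}\|F_{\bi}\tilde{V}(s_{\bi})\|_{1}<\infty$.
\end{theorem}

\begin{proof}
For $f=(f_{1},\ldots,f_{N})^{T}:\mathbb{C}_{+}\to\mathbb{C}^{N}$ and $n\geq 0$, let
\[
[f]_{n}:=\sum_{l=1}^{N}\max_{|\bi|=n}|f_{l}(s_{\bi})|,\qquad c_{n}:=\max_{1\leq l\leq N}\sum_{|\bi|=n}\|F_{\bi}e_{l}\|_{1}.
\]
Since $F_{\bi}f(s_{\bi})=\sum_{l}f_{l}(s_{\bi})F_{\bi}e_{l}$, the triangle inequality gives
\begin{equation}
\sum_{|\bi|=n}\|F_{\bi}f(s_{\bi})\|_{1}\leq c_{n}[f]_{n}.\label{key}
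\end{equation}

\medskip\noindent
\textbf{Step 1: $c_{n}=O(b^{n})$ for every $b>\|H(a)\|_{1}$.}

For $\bj\neq\mathbf{0}$, recursion \eqref{rec} shows that $F_{\bj}e_{k}=F_{\bi}H(s_{\bi})e_{k}$ if $\bj=\bi+e_{k}$, and that $F_{\bj}e_{k}=\tilde{0}$ if $j_{k}=0$. Hence, by \eqref{key} with $f=He_{k}$,
\begin{equation}
\sum_{|\bj|=n+1}\|F_{\bj}e_{k}\|_{1}=\sum_{|\bi|=n}\|F_{\bi}H(s_{\bi})e_{k}\|_{1}\leq c_{n}[He_{k}]_{n}.\label{col}
\end{equation}
By \eqref{orbit} and continuity, $[He_{k}]_{n}\to\|H(a)e_{k}\|_{1}<b$ for each $k$. Thus $c_{n+1}\leq bc_{n}$ for all large $n$, which proves the claim.

\medskip\noindent
\textbf{Step 2: Passage to the limit.}

Choose $b>\|H(a)\|_{1}$ with $b\kappa<1$. For $u\in\mathbb{C}_{+}$ we have $|e^{-uW}-e^{-aW}|\leq W|u-a|$, so that $\|\tilde{Z}(u)-\tilde{Z}(a)\|_{1}\leq\mathbb{E}(W)|u-a|$. Therefore both $f=\tilde{V}$ and $f=\tilde{Z}-\tilde{Z}(a)$ are $O(|u-a|)$ near $a$, and $[f]_{n}=O(\kappa^{n})$ by \eqref{orbit}. For both functions, the left-hand side of \eqref{key} is then $O((b\kappa)^{n})$. Now rearrange \eqref{iter} as
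\[
\sum_{|\bi|=n+1}F_{\bi}\tilde{Z}(a)=\tilde{Z}(s)-\sum_{|\bi|\leq n}F_{\bi}\tilde{V}(s_{\bi})-\sum_{|\bi|=n+1}F_{\bi}\big(\tilde{Z}(s_{\bi})-\tilde{Z}(a)\big).
\]
The first sum on the right is a partial sum of an absolutely convergent series, and the second tends to zero. So the left-hand side converges, and \eqref{sol} follows.
\end{proof}

\begin{remark}\label{poles}
The last display shows that stopping both terms of \eqref{sol} at $n$ leaves an error $O((b\kappa)^{n})$. Moreover, apart from the behaviour of the functions at $a$, the proof uses $H$, $\tilde{V}$ and \eqref{fe} only at the points $s_{\bi}$. Thus $H$ and $\tilde{V}$ may have poles away from $a$, provided that no $s_{\bi}$ is a pole.
\end{remark}

\begin{remark}\label{gap}
The proof in \cite{da} asserts that each $F_{\bi}$ has at most one nonzero column, and on this ground bounds sums over $|\bi|=n$ by a constant times their largest term. Both claims fail in general. Let $N=2$, and let all entries of $H$ be $1/2$. Then all entries of $F_{(1,1)}$ are $1/4$. Also, with $\tilde{1}:=(1,1)^{T}$, recursion \eqref{rec} gives $F_{\bi}\tilde{1}=2^{-n}\binom{n}{i_{1}}\tilde{1}$ for $|\bi|=n$. These vectors add up to $\tilde{1}$, while the largest of them tends to zero. The argument in \cite{da} can be repaired by inserting the number $\binom{n+N-1}{N-1}$ of multi-indices into its estimates. With $c_{n}$, no such count is needed.
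\end{remark}

\subsection{The transient case}\label{trans}
Fix $|r|<1$ and $Re(\eta)\geq 0$. For nonnegative random variables $W_{n},T_{n}$ and states $Y_{n}\in\{1,\ldots,N\}$, let $\tilde{Z}(r,s,\eta)$ have components $\sum_{n\geq 1}r^{n}\mathbb{E}(e^{-sW_{n}-\eta T_{n}}1_{\{Y_{n}=k\}})$. The transient counterpart of \eqref{fe} is
\begin{equation}
\tilde{Z}(r,s,\eta)=rU(s,\eta)\sum_{k=1}^{N}\tilde{P}^{(k)}\tilde{Z}(r,\alpha_{k}(s),\eta)+K(r,s,\eta),\qquad s\in\mathbb{C}_{+}.\label{fet}
\end{equation}
Define $F_{\bi}$ by \eqref{rec} with $H=rU(\cdot,\eta)$. We recover \cite[Theorem 2]{da} without its moment assumption.

\begin{theorem}\label{tr}
Let $\tilde{Z}(r,\cdot,\eta)$ satisfy \eqref{fet}. Suppose that $U(\cdot,\eta)$ is continuous at $a$, that $K(r,\cdot,\eta)$ is bounded near $a$, and that $|r|\,\|U(a,\eta)\|_{1}<1$. Then, for every $s\in\mathbb{C}_{+}$,
\[
\tilde{Z}(r,s,\eta)=\sum_{n=0}^{\infty}\sum_{|\bi|=n}F_{\bi}K(r,s_{\bi},\eta),
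\]
with absolute convergence.
\end{theorem}

\begin{proof}
Step 1 uses only the continuity of $H$ at $a$, and we may now take $b<1$ in it. The components of $\tilde{Z}(r,\cdot,\eta)$ are bounded by $|r|/(1-|r|)$. Hence $[f]_{n}=O(1)$ for $f=K(r,\cdot,\eta)$ and for $f=\tilde{Z}(r,\cdot,\eta)$, and in both cases the left-hand side of \eqref{key} is $O(b^{n})$. Let $n\to\infty$ in \eqref{iter}, with $K(r,\cdot,\eta)$ in place of $\tilde{V}$.
\end{proof}

\subsection{An extension}\label{ext}
Since we never count terms, the proof also works when the $n$th iteration produces $N^{n}$ of them. Suppose that the contractions have a common fixed point $a$ but need not commute; an example is $\alpha_{1}(s)=s/2$, $\alpha_{2}(s)=s/(2+s)$. For words $w$ over $\{1,\ldots,N\}$, with length $|w|$, define
\[
s_{\emptyset}:=s,\qquad s_{wk}:=\alpha_{k}(s_{w}),\qquad F_{\emptyset}:=I,\qquad F_{wk}:=F_{w}H(s_{w})\tilde{P}^{(k)}.
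\]

\begin{proposition}
Let $\alpha_{1},\ldots,\alpha_{N}$ be contractions of $\mathbb{C}_{+}$ with constant $\kappa$ and a common fixed point $a$. Under the hypotheses of Theorem \ref{main} on $\tilde{Z}$, $H$ and $\tilde{V}$, its conclusions hold with words in place of multi-indices.
\end{proposition}

\begin{proof}
We still have $|s_{w}-a|\leq\kappa^{|w|}|s-a|$. By \eqref{fe}, $F_{w}\tilde{Z}(s_{w})=F_{w}\tilde{V}(s_{w})+\sum_{k}F_{wk}\tilde{Z}(s_{wk})$, and summing over $|w|\leq n$ gives \eqref{iter}. The column $F_{wl}e_{k}$ equals $F_{w}H(s_{w})e_{k}$ if $l=k$ and vanishes otherwise, which gives the equality in \eqref{col}. The proof of Theorem \ref{main} uses no other property of the indices.
\end{proof}

\section{An application example}\label{appl}
We illustrate Remark \ref{poles} with the queue of \cite[Section 3.1]{da}, where
\[
W_{n+1}=[a_{Y_{n}}W_{n}+S_{n}-A_{n+1}]^{+},\qquad a_{1},\ldots,a_{N}\in(0,1).
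\]
Here $\{Y_{n}\}$ is a Markov chain with transition matrix $P=(p_{k,l})$. Given $Y_{n}$, the triple $(S_{n},A_{n+1},Y_{n+1})$ is independent of the past. Given $Y_{n}=k$ and $Y_{n+1}=l$, the variables $S_{n}\geq 0$ and $A_{n+1}$ are independent, $S_{n}$ has Laplace--Stieltjes transform $\beta_{k}^{*}$, and $A_{n+1}$ is exponential with rate $\lambda_{l}>0$. Let $(W,Y)$ have a stationary law of this recursion, with $\mathbb{E}(W)<\infty$.

If $x\geq 0$ and $A$ is exponential with rate $\lambda\neq s$, then $\mathbb{E}(e^{-s[x-A]^{+}})=(\lambda e^{-sx}-se^{-\lambda x})/(\lambda-s)$. Conditioning therefore yields \eqref{fe} for $s\notin\{\lambda_{1},\ldots,\lambda_{N}\}$, with
\[
\alpha_{k}(s)=a_{k}s,\qquad H(s)=L(s)P^{T}B^{*}(s),\qquad \tilde{V}(s)=(I-L(s))\tilde{q},
\]
where $L(s):=\mathrm{diag}(\lambda_{l}/(\lambda_{l}-s))$, $B^{*}(s):=\mathrm{diag}(\beta_{k}^{*}(s))$, and $\tilde{q}$ is the constant vector with components $q_{l}:=\sum_{k}p_{k,l}\beta_{k}^{*}(\lambda_{l})z_{k}(a_{k}\lambda_{l})$.

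In this model $a=0$, $\kappa=\max_{k}a_{k}$, $\|H(0)\|_{1}=\|P^{T}\|_{1}=1$ and $\tilde{V}(u)=O(|u|)$. Although $L$ has poles in $\mathbb{C}_{+}$, Theorem \ref{main} and Remark \ref{poles} apply to every $s\in\mathbb{C}_{+}$ that is not of the form $\lambda_{l}a_{1}^{-i_{1}}\cdots a_{N}^{-i_{N}}$. For such $s$, formula \eqref{sol} expresses $\tilde{Z}(s)$ in terms of $\tilde{q}$ and the distribution $\tilde{Z}(0)$ of $Y$.

\section{Conclusion and suggestions for future research}\label{conc}
The solution formula for \eqref{fe} follows from applying the triangle inequality \eqref{key} to the columns of $H$, to $\tilde{V}$, and to $\tilde{Z}-\tilde{Z}(a)$. The argument relies on a common fixed point, and it would be interesting to find an equally direct one for contractions that do not share one.

A second question concerns the two-variable equation of \cite[Theorem 3]{da}, which we have not treated and which needs a stronger hypothesis than the one given there. In the notation of that theorem, take $N=1$, $\alpha_{1}(t)=t/2$, $R=T=1$, $K=-1$ and $W_{1}=W_{2}=0$. Then $\tilde{Z}=1$ solves the equation and $M(a)\kappa=1/2$, but the proposed series is $-\sum_{k}2^{k}$, which diverges. A suitable condition would have to take the two recursive terms into account together.

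\end{document}
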